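\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Sharp Tracking Horizon for the Optimal Filter\\ of a Chaotic Stochastic Flow with Linear Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the asymptotic error of the optimal nonlinear filter for a continuum of particles in $\R^n$, $n\ge2$. The particles start from a bounded, compactly supported density. They have a stable linear drift and interaction, and they are driven by a nondegenerate homogeneous Brownian field of non-integer smoothness $\nu>1$. All their coordinates are measured linearly, with a function-valued noise and a space-time white noise of size $\eps$. If the top Lyapunov exponent $\lambda$ is positive, the optimal mean square error for the positions relative to the centre of mass is
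\[
v\,\Phi\Big(\frac{\lambda t-\frac{2\nu}{n}\log\frac1\eps}{\sigma\sqrt t}\Big)+o(1),\qquad t\to\infty,
\]
uniformly in $\eps\in[0,1]$. Here $\Phi$ is the standard normal distribution function, $\sigma>0$ is a constant, and $v>0$ is the limiting error without measurements. So any amount of white noise makes the filter lose the particles at a sharp logarithmic time. If $\lambda\le0$, the error tends to zero. For $\lambda>0$ we also find the distortion-rate function of the flow, and we show that the loss of the particles persists under weak nonlinear interaction.
\end{abstract}

\section{Introduction}

In this paper, we ask how long the optimal filter can follow a continuum of particles that move in a common random field and interact through their mass distribution. Such systems are described by Dorogovtsev's stochastic differential equations (SDE) with interaction \cite{D03,D23}:
\begin{equation}\label{gen}
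\left\{\begin{array}{l}
dx(u,t)=a(x(u,t),\mu_t)dt+\sum_{i\ge1}b_i(x(u,t),\mu_t)dw_i(t),\\
x(u,0)=u,\quad u\in\R^n,\qquad \mu_t=\mu_0\circ x(\cdot,t)^{-1}.
\end{array}\right.
\end{equation}
The filtering problem for these systems was posed by Dorogovtsev, Han, Hlyniana and Li \cite{DHHL}. Given linear measurements of all the particles, they seek an estimate $z$ that minimizes
\begin{equation}\label{cost}
\int_0^T\int_{\R^n}\E|x(u,t)-z(u,t)|^2\mu_0(du)dt .
\end{equation}
They take a linear drift and a noise coefficient that depends on the label $u$, and they derive necessary conditions for the best gain in a class of linear filters. In (\ref{gen}), however, the noise acts at the current position of the particle. The flow can then be chaotic, and the optimal filter is nonlinear.

Since Kalman and Bucy \cite{KB}, one expects accurate measurements of a well observed system to give a small error at all times. Van Handel \cite{vH} studies when filters become maximally accurate in the small noise limit. Sanz-Alonso and Stuart \cite{SS} prove that the long-time error is $O(\eps^2)$ for several deterministic chaotic signals, including the two-dimensional Navier--Stokes equation. The data-rate theorem of Nair and Evans \cite{NE} shows that a finite information rate can compensate for a finite-dimensional linear instability. Closer to our model, Chen, Majda and Tong \cite{CMT} filter a velocity field with finitely many modes from the paths of noisy tracers, and find that the information gained is logarithmic in the number of tracers. Phase transitions are known for filter stability in infinite dimension \cite{RvH}, and they have been studied for the tracking of one target \cite{MN}. Sparse regression has an all-or-nothing transition of the optimal error \cite{RXZ}. To our knowledge, the optimal error for the particles of a chaotic stochastic flow has not been determined.

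We keep the drift and the measurements of \cite{DHHL}, with constant coefficients. We let the noise act at the current position, and we allow a white component in the measurement noise:
\begin{align*}
dx(u,t)&=\big(Ax(u,t)+B\bar x_t\big)dt+W(x(u,t),dt),\\
dy(u,t)&=\big(Cx(u,t)+D\bar x_t\big)dt+\textstyle\sum_i\gamma_i(u)dV_i(t)+\eps\,d\Xi(u,t).
\end{align*}
Here $\bar x_t$ is the centre of mass and $n\ge2$. The matrices $A$ and $A+B$ are stable, $C$ has rank $n$, and $\mu_0$ has a bounded density with compact support. The field $W$ is a nondegenerate homogeneous Brownian field with a power-law spectrum, of non-integer smoothness $\nu>1$.

Our main result, Theorem \ref{main}, is the formula in the abstract for the optimal error of $x(u,t)-\bar x_t$. Suppose that the top Lyapunov exponent $\lambda$ is positive. For $\eps=0$, the case of the measurements in \cite{DHHL}, the error tends to zero however large the $\gamma_i$ are. For small $\eps>0$, it rises from almost zero to the error of the trivial estimate in a window of order $\sqrt{t_\eps}$ around
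\[
t_\eps=\frac{2\nu}{n\lambda}\log\frac1\eps .
\]
After that time the optimal filter puts the whole mass near one point, although the true particles stay spread out. The limits $\eps\to0$ and $t\to\infty$ therefore do not commute. No other sensor with a bounded information rate avoids this loss, since describing the configuration at time $t$ to a fixed nontrivial accuracy takes $\exp(n\lambda t/\nu+O(\sqrt t))$ bits (Theorem \ref{rd}). For weak nonlinear interactions we prove the collapse of the filter after a logarithmic time, but not the sharp constant (Theorem \ref{nonlin}).

For the lower bound, we split off a part of $W$ with a short correlation length $\ell$. It acts as independent noises of size $\ell^\nu$ on about $\ell^{-n}$ particles. A measurement with much less than $\ell^{-n}$ bits says almost nothing about most of these noises, and the flow amplifies them. Averaging a flow over a part of its noise is an idea of Le Jan and Raimond \cite{LR}. For the upper bound, we encode the increments of the flow by piecewise polynomials, as in Kolmogorov and Tikhomirov \cite{KT}. The code also tells us which particles it still follows. We decode by least squares over a finite set, a standard method of nonparametric statistics (see \cite{YB}). The analysis of pairs of particles uses the methods of Khasminskii \cite{Kh}, Baxendale and Stroock \cite{BS}, and Baxendale \cite{Bax}.

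Section 2 describes the model. Section 3 studies how nearby particles separate. Section 4 solves the associated coding problem. Section 5 gives the error of the optimal filter and two examples.

\section{Dynamics and filtering problem}

A prime denotes the transpose. We write $\cH=L^2(\mu_0;\R^n)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\mu_0)$. A bar denotes the integral with respect to the probability measure $\mu_0$.

Let $W(x,t)=\sum_ib_i(x)w_i(t)$, where the $w_i$ are independent Brownian motions and the continuous vector fields $b_i$ satisfy
\[
\sum_ib_i(x)b_i(\tilde x)'=Q(x-\tilde x),\qquad Q(x)=\int_{\R^n}\cos(k\cdot x)q(k)dk .
\]
Here $q(k)=q(-k)$ is a real symmetric matrix. The state equation is
\begin{equation}\label{x}
dx(u,t)=\big(Ax(u,t)+B\bar x_t\big)dt+W(x(u,t),dt),\qquad x(u,0)=u,
\end{equation}
and the measurement, with values in $\R^m$, is
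\begin{equation}\label{y}
dy(u,t)=\big(Cx(u,t)+D\bar x_t\big)dt+\sum_i\gamma_i(u)dV_i(t)+\eps\,d\Xi(u,t),\qquad y(u,0)=0 .
\end{equation}
The $V_i$ are independent Brownian motions, and $\Xi$ is a cylindrical Wiener process on $L^2(\mu_0;\R^m)$. The $\sigma$-algebra $\cF^y_t$ is generated by $\langle y(\cdot,r),f\rangle$, for $r\le t$ and $f\in L^2(\mu_0;\R^m)$. The following assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] $n\ge2$, and $\mu_0$ has a bounded density and compact support $U$.
\item[(A2)] All eigenvalues of $A$ and of $A+B$ have negative real parts, $C$ has rank $n$, and $\sum_i\|\gamma_i\|^2<\infty$. The noises $W$, $V$, $\Xi$ are independent.
\item[(A3)] Let $\Pi(k)=I_n-kk'/|k|^2$. For some non-integer $\nu>1$ and some $c>0$,
\[
c(1+|k|)^{-n-2\nu}\Pi(k)\le q(k)\le c^{-1}(1+|k|)^{-n-2\nu}I_n .
\]
\end{enumerate}
Assumption (A3) allows both compressible and incompressible fields. We put $\beta=\nu-\lfloor\nu\rfloor\in(0,1)$. The sign $\lesssim$ denotes an inequality up to a constant that depends on the model but not on $t$ or $\eps$. The letter $c$ denotes positive constants of the same kind, and $o(1)$ refers to $t\to\infty$.

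The minimizer of (\ref{cost}) is $z(u,t)=\E[x(u,t)\mid\cF_t^y]$. Define the relative positions and their filtering error by
\[
\xi_t=x(\cdot,t)-\bar x_t\in\cH,\qquad \mathcal E(t,\eps)=\E\big\|\xi_t-\E[\xi_t\mid\cF^y_t]\big\|^2 .
\]
Then
\begin{equation}\label{split}
\E\|x(\cdot,t)-z(\cdot,t)\|^2=\mathcal E(t,\eps)+\E|\bar x_t-\bar z_t|^2 .
\end{equation}

We now pass to a moving frame. Let $\dot\eta_t=A\eta_t+B\bar x_t$, $\eta_0=0$, and $X(u,t)=x(u,t)-\eta_t$. By homogeneity and L\'evy's theorem, the field $\int_0^tW(\cdot+\eta_r,dr)$ has the law of $W$. It is independent of $(V,\Xi)$, and we call it $W$ again. Then
\begin{equation}\label{X}
dX(u,t)=AX(u,t)dt+W(X(u,t),dt),\qquad \dot\eta_t=(A+B)\eta_t+B\bar X_t,
\end{equation}
and $\xi_t=X(\cdot,t)-\bar X_t$. Each $X(u,\cdot)$ is a stable Ornstein--Uhlenbeck process, so each of its moments is bounded uniformly in $t\ge0$ and $u\in U$. It follows that
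\begin{equation}\label{mom}
\E\|x(\cdot,t)\|^2\lesssim1,\qquad \E\|x(\cdot,t)-x(\cdot,r)\|^2\lesssim|t-r| .
\end{equation}

Let $\cF_t$ be the filtration of $W$, and let $\varphi_{r,t}$ be the flow of the first equation in (\ref{X}). It has independent increments. The law of the process $(h,t)\mapsto\varphi_{r,r+t}(x+h)-e^{tA}x$ does not depend on $r$ or $x$.

By (A3), the map $x\mapsto(b_i(x))_i\in\ell^2$ has bounded, $\beta$-H\"older derivatives up to order $\lfloor\nu\rfloor$. Hence $\varphi_{r,t}$ is a flow of $C^{\lfloor\nu\rfloor}$ diffeomorphisms \cite[Section 4.6]{Ku}. For $\varphi=\varphi_{0,r}$, $r\le2$, and $1\le|\alpha|\le\lfloor\nu\rfloor$, we have the usual estimates
\begin{equation}\label{reg}
\E|\varphi(x)-e^{rA}x|^2+\E|\partial^\alpha\varphi(x)|^2\lesssim1,\qquad
\E|\partial^\alpha\varphi(x)-\partial^\alpha\varphi(\tilde x)|^2\lesssim|x-\tilde x|^{2\beta}.
\end{equation}
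They hold for moments of every order, by induction on $|\alpha|$: one applies the Burkholder and Gronwall inequalities to the differentiated equation. Let $T_x\varphi$ be the Taylor polynomial of degree $\lfloor\nu\rfloor$ at $x$. Taylor's formula with integral remainder gives
\begin{equation}\label{taylor}
\E|\varphi(x+h)-\varphi(x)-\nabla\varphi(x)h|^2\lesssim|h|^{2+2\beta},\qquad
\E|\varphi(x+h)-T_x\varphi(x+h)|^2\lesssim|h|^{2\nu}.
\end{equation}

\section{Separation of particles}

The difference $Z^h_t=X(u+h,t)-X(u,t)$ is a diffusion in $\R^n\setminus\{0\}$. So is its linearization $J_th$, where $J_t=\nabla\varphi_{0,t}(u)$. Their generators do not depend on $u$, and are
\begin{align*}
\cL&=Ah\cdot\nabla+\tfrac12\Tr\big(a(h)\nabla^2\big),& a(h)&=2\int(1-\cos k\cdot h)q(k)dk,\\
\cL_0&=Ah\cdot\nabla+\tfrac12\Tr\big(a_0(h)\nabla^2\big),& a_0(h)&=\int(k\cdot h)^2q(k)dk .
\end{align*}
Since $n\ge2$, (A3) shows that both matrices are positive definite for $h\ne0$. Moreover $a\in C^2$, $|a(h)|\lesssim\min(1,|h|^2)$ and $|a(h)-a_0(h)|\lesssim|h|^{2+\beta}$. By It\^o's formula, for each real $p$ there is $K_p$ such that $e^{-K_pt}|Z_t^h|^p$ is a supermartingale. In particular,
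\begin{equation}\label{near}
\PP\Big(\inf_{r\le1}|Z_r^h|\le\ell\Big)\lesssim(\ell/|h|)^{n+1}.
\end{equation}

The operator $\cL_0$ commutes with dilations. On functions of $h/|h|$ it acts as a smooth elliptic operator on the connected sphere, so the direction of $J_th$ is uniformly ergodic. Let $\pi_0$ be its invariant law. The function $\cL_0\log|h|$ depends only on the direction. Put $\lambda=\int\cL_0\log|h|\,d\pi_0$. Solving the Poisson equation on the sphere, we obtain a smooth function $f_0$ such that
\[
F(h)=\log|h|+f_0(h/|h|)\quad\text{satisfies}\quad\cL_0F=\lambda .
\]
The function $\nabla F'a_0\nabla F$ depends only on the direction. It is positive because $h\cdot\nabla F=1$. Put $\sigma^2=\int\nabla F'a_0\nabla F\,d\pi_0>0$.

\begin{lemma}\label{stretch}
Let $S_t=\log|J_t\theta|$. The following statements hold uniformly in the unit vector $\theta$.
\begin{enumerate}
\item[(a)] $(S_t-\lambda t)/(\sigma\sqrt t)$ converges in law to $N(0,1)$, and $\E\max_{r\le t}|S_r-\lambda r|^2\lesssim1+t$.
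\item[(b)] If $\lambda>0$, there is $p\in(0,1)$ such that $\E e^{-pS_t}\lesssim e^{-p\lambda t/2}$ and $\PP(\inf_tS_t<-K)\lesssim e^{-pK}$.
\item[(c)] $\PP(|J_t|>Ke^{S_t})\lesssim K^{-1/2}$ for $t,K\ge1$, where $|J_t|$ is the operator norm.
\end{enumerate}
In particular, $\lambda$ is the top Lyapunov exponent of the flow.
\end{lemma}

\begin{proof}
The process $M_t=F(J_t\theta)-F(\theta)-\lambda t$ is a continuous martingale, and $|S_t-\lambda t-M_t|\lesssim1$. Its quadratic variation has a bounded derivative, and $\langle M\rangle_t/t\to\sigma^2$ in probability, uniformly in $\theta$. So (a) follows from the martingale central limit theorem and Doob's inequality. For small $p$ we have
\[
e^{-pS_t}\lesssim e^{-p\lambda t/2}\exp\big(-pM_t-\tfrac12p^2\langle M\rangle_t\big).
\]
The last factor is a positive martingale, which gives (b).

For (c), write $J_t=J^*J_1$, where $J^*$ is independent of $J_1$. Let $\theta^*$ be a top right singular vector of $J^*$, and let $\theta_1=J_1\theta/|J_1\theta|$. Then $|J^*\theta_1|\ge|J^*|\,|\theta_1\cdot\theta^*|$, so
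\[
\frac{|J_t|}{|J_t\theta|}\le\frac{|J_1|}{|J_1\theta|}\cdot\frac1{|\theta_1\cdot\theta^*|}.
\]
The first factor has bounded mean. By ellipticity, $\theta_1$ has a bounded density on the sphere. Hence each factor exceeds $K^{1/2}$ with probability $\lesssim K^{-1/2}$.
\end{proof}

The next lemma shows that the single process $S$ controls the growth of all small errors. For $t\ge1$ we use the notation
\[
N=\lfloor t\rfloor,\qquad t_j=jt/N,\qquad \varphi_j=\varphi_{t_{j-1},t_j},\qquad w=t^{1/4}.
\]
For a given label $u$ and unit vector $\theta$, we put $x_j=X(u,t_j)$ and $s_j=S_{t_j}$.

\begin{lemma}\label{shadow}
Let $\lambda>0$, $\rho>0$ and $h\in\{0,\rho\theta\}$. Let $\hat x_0=u+h$, and let $\hat x_j$ be $\cF_{t_j}$-measurable. Let $\Omega_0$ be the event that
\[
|\hat x_j-\varphi_j(\hat x_{j-1})|\le\rho e^{-w}\quad\text{for every } 1\le j\le N\text{ with }|\hat x_{j-1}-x_{j-1}|\le1 .
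\]
Then on $\Omega_0$, outside an event of probability $o(1)$, we have
\[
|\hat x_j-x_j-J_{t_j}h|\le\tfrac14\rho e^{s_j}
\]
for every $j\le N$ such that $\rho e^{s_i}\le e^{-w}$ for all $i<j$. The bound $o(1)$ is uniform in $u$, $\theta$, $\rho$ and $(\hat x_j)$.
\end{lemma}

\begin{proof}
Put $d_j=\hat x_j-x_j$. With probability $1-o(1)$, for all $1\le i\le j\le N$,
\begin{gather*}
|\varphi_i(\hat x_{i-1})-x_i-\nabla\varphi_i(x_{i-1})d_{i-1}|\le t|d_{i-1}|^{1+\beta},\qquad
|\nabla\varphi_{t_i,t_j}(x_i)|\le t^6e^{s_j-s_i},\\
e^{s_{i-1}}\le te^{s_i},\qquad s_i\ge-w/2 .
\end{gather*}
Indeed, given $\cF_{t_{i-1}}$, the first and third inequalities fail with probability $\lesssim t^{-2}$. This follows from (\ref{taylor}) and from $\E|J_r\theta|^{-2}\lesssim1$ for $r\le2$. Given $\cF_{t_i}$, the second fails with probability $\lesssim t^{-3}$, by Lemma \ref{stretch}(c) applied to the direction of $J_{t_i}\theta$. The fourth follows from Lemma \ref{stretch}(b).

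We work on the intersection of this event with $\Omega_0$ and use induction on $j$. The case $j=0$ is trivial. Write $d_i=\nabla\varphi_i(x_{i-1})d_{i-1}+r_i$. For $i\le j$, the induction hypothesis gives $|d_{i-1}|\le2\rho e^{s_{i-1}}\le2e^{-w}\le1$. Hence
\[
|r_i|\le\rho e^{-w}+t|d_{i-1}|^{1+\beta}\le\rho e^{s_i}\big(e^{-w/2}+4t^2e^{-\beta w}\big).
\]
Therefore
\[
|d_j-J_{t_j}h|=\Big|\sum_{i=1}^j\nabla\varphi_{t_i,t_j}(x_i)r_i\Big|\le\rho e^{s_j}\,t^7\big(e^{-w/2}+4t^2e^{-\beta w}\big),
\]
which is at most $\rho e^{s_j}/4$ for large $t$.
\end{proof}

Put $g_t(h)=\E|Z^h_t|^2$. Then $g_t(h)\lesssim1+|h|^2$, and
\begin{equation}\label{var}
\E\|\xi_t\|^2=\frac12\iint g_t(u-\tilde u)\mu_0(du)\mu_0(d\tilde u).
\end{equation}
Parts (a) and (c) of the next lemma adapt the dichotomy of \cite{BS,Bax} to our coefficients.

\begin{lemma}\label{two}
\begin{enumerate}
\item[(a)] Let $\lambda>0$ and $\cV(h)=|h|^{-p}+|h|^2$, with $p$ from Lemma \ref{stretch}(b). There are $T_0,K_0,v>0$ such that
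\[
\E\cV(Z^h_{T_0})\le\tfrac12\cV(h)+K_0,\qquad\E\cV(Z_t^h)\lesssim\cV(h),\qquad|g_t(h)-2v|\lesssim e^{-ct}\cV(h).
\]
\item[(b)] Let $\lambda>0$ and define
\[
\Psi(t,L)=v\,\Phi\Big(\frac{\lambda t-L}{\sigma\sqrt t}\Big),\qquad\Psi(t,\infty)=0 .
\]
Then $g_t(h)\ge2\Psi(t,\log\frac1{|h|})-o(1)$, uniformly in $0<|h|\le1$.
\item[(c)] If $\lambda\le0$, then $g_t(h)\to0$ for every $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $T_0$ so that $|e^{T_0A}|^2\le1/2$ and $\sup_\theta\E|J_{T_0}\theta|^{-p}\le1/4$. As $h\to0$, we have $(Z^h_{T_0}-J_{T_0}h)/|h|\to0$ almost surely, and the variables $(|Z_{T_0}^h|/|h|)^{-p}$ are bounded in $L^2$. So $\E|Z^h_{T_0}|^{-p}\le\frac12|h|^{-p}$ for small $h$. For the remaining $h$ this expectation is bounded. Also $g_{T_0}(h)\le\frac12|h|^2+O(1)$, because $a$ is bounded. This proves the first inequality. The second follows by iteration, since $\E\cV(Z_r^h)\lesssim\cV(h)$ for $r\le T_0$.

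Each sublevel set of $\cV$ is a compact subset of an open annulus on which $\cL$ is uniformly elliptic. The annulus is connected, so the process killed at its boundary has a positive continuous transition density. Thus the transition probabilities at time $T_0$ from a sublevel set dominate a common nonzero measure. Under this condition and the first inequality, Harris' theorem \cite{HM} gives a unique invariant law $\pi$ on $\R^n\setminus\{0\}$ for the time $T_0$ chain, with
\[
\Big|\E f(Z^h_{jT_0})-\int f\,d\pi\Big|\lesssim e^{-cj}\cV(h)\quad\text{whenever }|f|\le\cV .
\]
By uniqueness, $\pi$ is invariant at all times. Apply the estimate to a multiple of $g_r$, $r\le T_0$. This gives the third inequality, with $2v=\int|h|^2d\pi>0$.

(b) Write $h=\rho\theta$ and apply Lemma \ref{shadow} to $\hat x_j=X(u+h,t_j)$. Here $\Omega_0$ is the sure event. Let $N_1=N-\lceil t^{1/3}\rceil$. By Lemma \ref{stretch}(a),
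\[
\PP\big(\rho e^{s_{N_1}}>e^{-w}\big)=\Phi\Big(\frac{\lambda t+\log\rho}{\sigma\sqrt t}\Big)+o(1),
\]
uniformly in $h$. On this event, consider the first $j$ with $\rho e^{s_j}>e^{-w}$. Lemma \ref{shadow} gives $|Z^h_{t_j}|\ge e^{-w}/2$, outside an event of probability $o(1)$. Also $\PP(\max_{j\le N}|Z^h_{t_j}|>t)\lesssim1/t$. Let $j_*$ be the first $j$ with $e^{-w}/2\le|Z^h_{t_j}|\le t$. Then $\PP(j_*\le N_1)$ is at least the displayed probability, up to $o(1)$. The Markov property at $t_{j_*}$ and part (a) give
\[
g_t(h)\ge2v\,\PP(j_*\le N_1)-O\big(e^{-ct^{1/3}}(e^{pw}+t^2)\big).
\]
The last term is $o(1)$, which proves (b).

(c) Near the origin, $\cL F=\lambda+O(|h|^\beta)$, and $\nabla F'a\nabla F$ lies between two positive constants. Put $F_1=F-e^{\beta F/2}$. On a small punctured ball,
\[
\cL F_1=\big(1-\tfrac\beta2e^{\beta F/2}\big)\cL F-\tfrac{\beta^2}8e^{\beta F/2}\,\nabla F'a\nabla F\le O(|h|^\beta)-c|h|^{\beta/2}\le0,
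\]
and $\cL F_1$ and $\nabla F_1'a\nabla F_1$ are bounded. Suppose that the exit time of $Z^h$ from this ball has finite mean. Then optional stopping shows that $F_1(h)$ is at least the minimum of $F_1$ on the bounding sphere. This is false for small $h$, so $Z$ is not positive recurrent.

A nondegenerate diffusion on a connected domain that is not positive recurrent lies in any given compact set with probability tending to zero \cite{Pi}. Since $\sup_t\E|Z^h_t|^4<\infty$, we get $g_t(h)\to0$.
\end{proof}

By (A1), $\sup_{u\in U}\int\cV(u-\tilde u)\mu_0(d\tilde u)<\infty$. So for $\lambda>0$,
\begin{equation}\label{weak}
\big|\E\|\xi_t\|^2-v\big|\lesssim e^{-ct},\qquad\E\langle\xi_t,f\rangle^2\to0\quad\text{for every }f\in\cH .
\end{equation}
The first statement follows from (\ref{var}). For the second, it is enough to take a scalar $f$ with $\bar f=0$ and observe that
\[
\E\Big|\int\xi_tf\,d\mu_0\Big|^2=-\frac12\iint g_t(u-\tilde u)f(u)f(\tilde u)\mu_0(du)\mu_0(d\tilde u)\longrightarrow-v\bar f^{\,2}=0 .
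\]

\section{Reformulation of the filtering problem as a coding problem}

We first replace (\ref{y}) by an arbitrary measurement with a given amount of information. Mutual information is denoted by $I(\cdot\,;\cdot)$, and logarithms are natural.

\begin{definition}
The distortion-rate function of the flow at time $t$ is
\[
\mathcal D(t,R)=\inf\big\{\E\|\xi_t-\E[\xi_t\mid Y]\|^2:\ I(\xi_t;Y)\le R\big\},\qquad R\ge0,
\]
where $Y$ ranges over random elements of standard Borel spaces that are jointly distributed with $\xi_t$.
\end{definition}

The next lemma is the main step of the lower bound. It says that with information $R$, a typical particle is known no better than if its starting point had been displaced by about $R^{-\nu/n}$.

\begin{lemma}\label{lower}
There is $\Lambda_0$ such that for all $\Lambda\ge\Lambda_0$, $t\ge1$ and $R\ge0$,
\[
\mathcal D(t,R)\ge\frac12\inf\Big\{g_{t-1/\Lambda}(h):\ \Lambda^{-3\nu-1}(1+R)^{-\nu/n}\le|h|\le1\Big\}-O(\Lambda^{-1/4}).
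\]
The implied constant does not depend on $t$ or $R$.
\end{lemma}

\begin{proof}
Put $\tau=1/\Lambda$ and $\ell=\Lambda^{-3}(1+R)^{-1/n}$.

\emph{Step 1: splitting the field.} Let $\chi\ne0$ be a smooth real radial function supported in $\{|x|<1/2\}$, with Fourier transform $\hat\chi$. Define
\[
q^1(k)=c_1\ell^{n+2\nu}|\ell k|^2\hat\chi(\ell k)^2\,\Pi(k).
\]
The function $\hat\chi$ decays rapidly, and $1+|\ell k|\ge\ell(1+|k|)$. So (A3) gives $q^1\le q$ for a small $c_1>0$ independent of $\ell$. The entries of the corresponding covariance $Q^1(x)$ are linear combinations of second derivatives of $\chi*\chi$ at $x/\ell$. Together with rotational symmetry, this gives
\[
Q^1(x)=0\ \text{ for }|x|\ge\ell,\qquad Q^1(0)=\kappa I_n,\qquad\kappa=c_2\ell^{2\nu},\quad c_2>0 .
\]
We realize $W$ as $W^0+W^1$, where the two fields are independent and have spectral densities $q-q^1$ and $q^1$. Let $\cG$ be generated by $W^0$ on $[0,\tau]$ and by the increments of $W$ after $\tau$.

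Let $\zeta$ be a standard Brownian motion in $\R^n$ on $[0,\tau]$, independent of $\cG$. By the \emph{noisy particle} started at $u$ and driven by $\zeta$ we mean the solution of
\[
d\tilde X=A\tilde X\,dr+W^0(\tilde X,dr)+\sqrt\kappa\,d\zeta,\quad r\le\tau,\qquad\tilde X(0)=u,
\]
continued by $\tilde X(t)=\varphi_{\tau,t}(\tilde X(\tau))$. It has the same law as $X(u,\cdot)$. Put $\hat X(u)=\E[\tilde X(t)\mid\cG]$.

\emph{Step 2: coupling.} Let $u_1,u_2,\dots$ be finitely many distinct labels. Let $\tau_i$ be the first time at which $X(u_i,\cdot)$ is within distance $\ell$ of some $X(u_j,\cdot)$, $j\neq i$. With auxiliary independent Brownian motions $\zeta_i^*$, put
\[
\zeta_i(r)=\kappa^{-1/2}\int_0^{r\wedge\tau_i}W^1(X(u_i,s),ds)+\zeta^*_i(r)-\zeta_i^*(r\wedge\tau_i),\qquad r\le\tau .
\]
Since $Q^1$ vanishes outside the ball of radius $\ell$, these martingales are mutually orthogonal. They are also orthogonal to $W^0$. By L\'evy's theorem, the $\zeta_i$ are independent standard Brownian motions, jointly independent of $\cG$. Let $\tilde X_i$ be the noisy particle started at $u_i$ and driven by $\zeta_i$. By pathwise uniqueness, $\tilde X_i(t)=X(u_i,t)$ on $\{\tau_i>\tau\}$. So (\ref{near}) gives
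\begin{equation}\label{couple}
\PP\big(\tilde X_i(t)\ne X(u_i,t)\big)\lesssim\sum_{j\ne i}\big(\ell/|u_i-u_j|\big)^{n+1}.
\end{equation}

\emph{Step 3: dividing the information among the particles.} Let $I(\xi_t;Y)\le R$. Only the joint law of $(\xi_t,Y)$ matters, so we may assume that $Y$ is conditionally independent of all the noises above, given $\xi_t$.

Take for the $u_i$ the points of $U$ that lie on a translate of the lattice $\Lambda\ell\,\mathbf Z^n$. There are $\lesssim(\Lambda\ell)^{-n}$ of them, and the right side of (\ref{couple}) is $\lesssim1/\Lambda$. Put $I_i=I(\zeta_i;Y\mid\cG)$. Since the $\zeta_i$ are independent given $\cG$, the chain rule and the data processing inequality yield
\[
\sum_iI_i\le I\big((\zeta_i)_i;Y\mid\cG\big)\le R .
\]
Let $f(x)=x\mathbf 1_{\{|x|\le\Lambda\}}$. By Pinsker's inequality,
\[
\E\big|\E[f(\tilde X_i(t))\mid\cG,Y]-\E[f(\tilde X_i(t))\mid\cG]\big|^2\le2\Lambda^2I_i .
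\]
Fourth moments are bounded. Hence removing the truncation costs $O(\Lambda^{-2})$ in mean square, and replacing $\tilde X_i(t)$ by $X(u_i,t)$ costs $O(\Lambda^{-1/2})$. We obtain
\[
\E\big|\E[X(u_i,t)\mid\cG,Y]-\hat X(u_i)\big|^2\lesssim\Lambda^2I_i+\Lambda^{-1/2}.
\]
Sum over $i$ and integrate over the translations in $[0,\Lambda\ell)^n$. Since $\mu_0$ has a bounded density,
\[
\E\big\|\E[X(\cdot,t)\mid\cG,Y]-\hat X\big\|^2\lesssim\Lambda^2(\Lambda\ell)^nR+\Lambda^{-1/2}\lesssim\Lambda^{-1/2}.
\]
Subtracting the $\mu_0$-mean is an orthogonal projection in $\cH$. Therefore
\begin{equation}\label{genie}
\E\|\E[\xi_t\mid Y]\|^2\le\E\|\E[\xi_t\mid\cG,Y]\|^2\le\frac12\iint\E|\hat X(u)-\hat X(\tilde u)|^2\mu_0(du)\mu_0(d\tilde u)+O(\Lambda^{-1/4}).
\end{equation}

\emph{Step 4: reduction to a pair of particles.} Let $G(u,\tilde u)$ be the mean square distance at time $t$ between two noisy particles started at $u$ and $\tilde u$ and driven by independent Brownian motions. These particles are independent given $\cG$, so
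\[
\E|\hat X(u)-\hat X(\tilde u)|^2=G(u,\tilde u)-\tfrac12G(u,u)-\tfrac12G(\tilde u,\tilde u).
\]
For $u\ne\tilde u$ in $U$, Step 2 with two labels gives $|G(u,\tilde u)-g_t(u-\tilde u)|\lesssim(\ell/|u-\tilde u|)^{1/2}$. Insert this in (\ref{genie}) and use (\ref{var}). We get
\begin{equation}\label{pair}
\E\|\xi_t-\E[\xi_t\mid Y]\|^2=\E\|\xi_t\|^2-\E\|\E[\xi_t\mid Y]\|^2\ge\frac12\int G(u,u)\mu_0(du)-O(\Lambda^{-1/4}).
\end{equation}

Let $\Delta_r$ be the difference of the two noisy particles started at the same point $u$. Then $G(u,u)=\E g_{t-\tau}(\Delta_\tau)$. The drift of $\Delta$ is $A\Delta$, and the martingale part due to $W^0$ has quadratic variation $\lesssim|\Delta|^2dr$. Gronwall's inequality gives $\E|\Delta_r|^2\lesssim\kappa r$, and hence
\[
\E\big|\Delta_\tau-\sqrt\kappa\,(\zeta_1(\tau)-\zeta_2(\tau))\big|^2\lesssim\kappa\tau^2 .
\]
It follows that $\sqrt{\kappa\tau}\,\Lambda^{-1/4}\le|\Delta_\tau|\le1$ with probability $1-O(\Lambda^{-1/2})$. For large $\Lambda$, the left bound is at least $\ell^\nu/\Lambda=\Lambda^{-3\nu-1}(1+R)^{-\nu/n}$. Since $g$ is nonnegative, and bounded for $|h|\le1$, the lemma follows from (\ref{pair}).
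\end{proof}

We now construct a code that matches this bound.

\begin{lemma}\label{code}
Let $\lambda>0$. Fix $\vartheta\in\R$ and $K\ge2$, and put $L=\lambda t+\vartheta\sigma\sqrt t$. There are finite nonrandom sets $\cN_t\subset\cH$ of functions bounded by $K$ such that $\log\#\cN_t=o(e^{nL/\nu})$ and
\[
\limsup_{t\to\infty}\E\min_{f\in\cN_t}\|\xi_t-f\|^2\le v\,\Phi(-\vartheta)+O(K^{-2}).
\]
\end{lemma}

\begin{proof}
Define $\ell$ and $\rho$ by $\ell^\nu=e^{-L+w}$ and $\rho=e^{-L+3w}$. In this proof, ``with high probability'' means with probability $1-o(1)$, uniformly in $u\in U$.

\emph{Step 1: the code.} Divide $\R^n$ into cubes of side $\ell$. For each $j\le N$ and each cube that meets the ball $\{|x|\le t\}$, record the Taylor coefficients of $\varphi_j$ at the centre, up to order $\lfloor\nu\rfloor$. Each coefficient is truncated to $[-t^2,t^2]$ and rounded to a multiple of $\ell^\nu$. Record also the vector $\check X$ obtained by truncating the coordinates of $\bar X_t$ to $[-t,t]$ and rounding them to multiples of $1/t$. The logarithm of the number of possible records is
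\[
O\big(t^{n+2}\ell^{-n}\big)=O\big(t^{n+2}e^{n(L-w)/\nu}\big)=o(e^{nL/\nu}).
\]
Let $\psi_j$ be the piecewise polynomial map with the recorded coefficients, equal to zero on the other cubes. Note that $\rho e^{-w}=\ell^\nu e^w$, while rounding changes the map by $O(\ell^\nu)$. So (\ref{reg}) and (\ref{taylor}) give
\begin{equation}\label{onestep}
\sup_{|x|\le t}\PP\big(|\psi_j(x)-\varphi_j(x)|>\rho e^{-w}\big)\lesssim t^{-2}+e^{-2w}.
\end{equation}

Fix a unit vector $\theta$. For $u\in U$, define two sequences by
\[
\hat x_0=u,\qquad\hat x_0^+=u+\rho\theta,\qquad\hat x_j=\psi_j(\hat x_{j-1}),\qquad\hat x^+_j=\psi_j(\hat x^+_{j-1}).
\]
They are determined by $u$ and the record. The pair $(\varphi_j,\psi_j)$ is independent of $\cF_{t_{j-1}}$, and $\max_j|x_j|\le t-1$ with high probability. By (\ref{onestep}), the event $\Omega_0$ of Lemma \ref{shadow} therefore holds with high probability for both sequences.

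\emph{Step 2: recognizing the particles that are followed.} Let $N_2=N-\lceil t^{3/4}\rceil$. By Lemma \ref{stretch}(a), with high probability
\begin{equation}\label{fluct}
\max_{j\le N_2}s_j\le L-t^{2/3},\qquad\max_{N_2\le j\le N}\big|s_j-s_{N_2}-\lambda(t_j-t_{N_2})\big|\le\tfrac13t^{2/5}.
\end{equation}
The first bound gives $\rho e^{s_j}\le e^{-w}$ for $j\le N_2$. Lemma \ref{shadow}, applied to both sequences, shows that
\[
\hat s=\log\big(|\hat x^+_{N_2}-\hat x_{N_2}|/\rho\big)\quad\text{satisfies}\quad|\hat s-s_{N_2}|\le\log2
\]
with high probability. Consider the event
\[
\Omega_u=\big\{\hat s+\lambda(t-t_{N_2})\le L-t^{2/5}\big\}.
\]
It is determined by $u$ and the record, and it belongs to $\cF_{t_{N_2}}$. By Lemma \ref{stretch}(a), $\PP(\Omega_u)\to\Phi(\vartheta)$. On $\Omega_u$, outside an event of probability $o(1)$, (\ref{fluct}) gives $s_j\le L-\frac12t^{2/5}$ for all $j\le N$. Then $\rho e^{s_j}\le e^{-w}$ for all $j\le N$, and Lemma \ref{shadow} yields
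\begin{equation}\label{follow}
|\hat x_N-X(u,t)|\le e^{-w}.
\end{equation}

\emph{Step 3: the error.} Put $\hat\xi(u)=\hat x_N-\check X$ if $\Omega_u$ occurs and $|\hat x_N-\check X|\le K$. Otherwise put $\hat\xi(u)=0$. Let $\cN_t$ be the set of functions $\hat\xi$ that arise from all possible records. By (\ref{follow}) and the bound on fourth moments,
\[
\E|\xi_t(u)-\hat\xi(u)|^2\le\E\big[|\xi_t(u)|^2;\Omega_u^c\big]+\E\big[|\xi_t(u)|^2;|\xi_t(u)|>K-1\big]+o(1).
\]
The second term is $O(K^{-2})$. For the first, we use the identity
\[
|\xi_t(u)|^2=\int|X(u,t)-X(u_1,t)|^2\mu_0(du_1)-\frac12\iint|X(u_1,t)-X(u_2,t)|^2\mu_0(du_1)\mu_0(du_2).
\]
With Lemma \ref{two}(a), it gives
\[
\E\Big|\E\big[|\xi_t(u)|^2\mid\cF_{t_{N_2}}\big]-v\Big|\lesssim e^{-ct^{3/4}} .
\]
So the first term equals $v\,\PP(\Omega_u^c)+o(1)=v\,\Phi(-\vartheta)+o(1)$. It remains to integrate over $u$.
\end{proof}

\begin{theorem}\label{rd}
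Let (A1)--(A3) hold and let $\lambda>0$. Then
\[
\lim_{t\to\infty}\ \sup_{R\ge0}\Big|\mathcal D(t,R)-\Psi\Big(t,\frac\nu n\log(1+R)\Big)\Big|=0 .
\]
\end{theorem}

\begin{proof}
For the lower bound, take $\Lambda=t$ in Lemma \ref{lower} and apply Lemma \ref{two}(b). Changing $t$ by $1/t$ and $L$ by $O(\log t)$ changes $\Psi(t,L)$ by $o(1)$, uniformly in $L$.

For the upper bound, it suffices to consider sequences $(t,R)$ along which $t\to\infty$ and
\[
\frac{\frac\nu n\log(1+R)-\lambda t}{\sigma\sqrt t}\longrightarrow\vartheta_*\in[-\infty,\infty].
\]
We must show that $\limsup\mathcal D(t,R)\le v\,\Phi(-\vartheta_*)$. If $\vartheta_*=-\infty$, take a constant $Y$ and use (\ref{weak}). Otherwise take a real $\vartheta<\vartheta_*$, and let $Y$ be a nearest point to $\xi_t$ in the set $\cN_t$ of Lemma \ref{code}. Then $I(\xi_t;Y)\le\log\#\cN_t\le R$ for large $t$. Apply that lemma, and let $K\to\infty$ and $\vartheta\uparrow\vartheta_*$.
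\end{proof}

\section{The optimal filter}

We now show that the measurement (\ref{y}) is asymptotically as good as the best measurement with information $\eps^{-2}$. Put $L_\eps=\frac{2\nu}n\log\frac1\eps$, with $L_0=\infty$.

\begin{theorem}\label{main}
Let (A1)--(A3) hold. If $\lambda>0$, then
\[
\lim_{t\to\infty}\ \sup_{0\le\eps\le1}\Big|\mathcal E(t,\eps)-v\,\Phi\Big(\frac{\lambda t-L_\eps}{\sigma\sqrt t}\Big)\Big|=0 .
\]
If $\lambda\le0$, then $\sup_\eps\mathcal E(t,\eps)\le\E\|\xi_t\|^2\to0$. In both cases, $\E\|z(\cdot,t)-\bar z_t\|^2\to0$ for every fixed $\eps\in(0,1]$.
\end{theorem}

\begin{proof}
The statement for $\lambda\le0$ follows from Lemma \ref{two}(c) and (\ref{var}). The last statement follows from the first two and (\ref{weak}), because $\E\|z(\cdot,t)-\bar z_t\|^2=\E\|\xi_t\|^2-\mathcal E(t,\eps)$. From now on, let $\lambda>0$.

\emph{Lower bound.} There is nothing to prove for $\eps=0$. For $\eps>0$, let $y_{[0,t]}$ be the measurement up to time $t$. Since $V$ is independent of $W$, the Cameron--Martin formula and (\ref{mom}) give
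\begin{equation}\label{cap}
I(\xi_t;y_{[0,t]})\le I(W;y_{[0,t]}\mid V)\le\frac1{2\eps^2}\int_0^t\E\|Cx(\cdot,r)+D\bar x_r\|^2dr\lesssim\frac t{\eps^2}.
\end{equation}
So we can apply Theorem \ref{rd} with $\frac\nu n\log(1+R)\le L_\eps+O(\log t)$.

\emph{Upper bound.} As in the proof of Theorem \ref{rd}, it is enough to fix $\vartheta\in\R$ and prove that $\limsup\mathcal E(t,\eps)\le v\,\Phi(-\vartheta)$ along any sequence with $t\to\infty$ and $L_\eps\ge L=\lambda t+\vartheta\sigma\sqrt t$. The last condition means that $\eps^2\le e^{-nL/\nu}$.

Fix $\delta\in(0,1)$ and a left inverse $C^+$ of $C$. Choose $i_0$ such that $\sum_{i>i_0}\|C^+\gamma_i\|^2\le\delta^2$. Let $P$ be the orthogonal projection in $\cH$ whose kernel is spanned by the constant functions and by $C^+\gamma_1,\dots,C^+\gamma_{i_0}$. For $f\in\cH$, consider the $\cF_t^y$-measurable statistic
\[
\mathcal T(f)=\delta^{-1}\big\langle y(\cdot,t)-y(\cdot,t-\delta),(C^+)'Pf\big\rangle=\langle\xi_t+\mathcal R,f\rangle+\mathcal Z(f).
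\]
Here $\mathcal Z(f)$ is the contribution of $\Xi$. It is a centred Gaussian variable with variance $\lesssim\eps^2\|f\|^2/\delta$. The remainder is
\[
\mathcal R=(P\xi_t-\xi_t)+\frac1\delta\int_{t-\delta}^tP(\xi_r-\xi_t)dr+\frac1\delta\sum_{i>i_0}PC^+\gamma_i\,\big(V_i(t)-V_i(t-\delta)\big).
\]
The kernel of $P$ is finite-dimensional, so (\ref{weak}) and (\ref{mom}) give $\E\|\mathcal R\|^2\lesssim\delta+o(1)$.

Let $\hat f$ minimize $\|f\|^2-2\mathcal T(f)$ over the set $\cN_t$ of Lemma \ref{code}. Comparing $\hat f$ with any other element of $\cN_t$, we find
\[
\|\xi_t-\hat f\|^2\le\min_{f\in\cN_t}\|\xi_t-f\|^2+4K\|\mathcal R\|+4\max_{f\in\cN_t}|\mathcal Z(f)| .
\]
The Gaussian maximal inequality gives
\[
\E\max_{f\in\cN_t}|\mathcal Z(f)|\lesssim K\big(\eps^2\delta^{-1}\log(2\#\cN_t)\big)^{1/2}\to0 .
\]
Since $\hat f$ is $\cF^y_t$-measurable,
\[
\limsup\mathcal E(t,\eps)\le v\,\Phi(-\vartheta)+O(K^{-2})+O(K\sqrt\delta).
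\]
Let $\delta\to0$, and then $K\to\infty$.
\end{proof}

When the measurement noise is purely white, we obtain the full error at all times, and with it the minimum of (\ref{cost}).

\begin{corollary}
Let (A1)--(A3) hold, let all $\gamma_i=0$, and let $C+D$ have rank $n$. If $\lambda\le0$, then $\sup_t\E\|x(\cdot,t)-z(\cdot,t)\|^2\to0$ as $\eps\to0$. If $\lambda>0$ and $t_\eps=L_\eps/\lambda$, then as $\eps\to0$,
\begin{gather*}
\sup_{t>0}\big|\E\|x(\cdot,t)-z(\cdot,t)\|^2-\Psi(t,L_\eps)\big|\to0,\\
\sup_{T>0}\Big|\frac1T\int_0^T\E\|x(\cdot,t)-z(\cdot,t)\|^2dt-v\Big(1-\frac{t_\eps}T\Big)_+\Big|\to0 .
\end{gather*}
\end{corollary}

\begin{proof}
The operator $f\mapsto Cf+D\bar f=C(f-\bar f)+(C+D)\bar f$ has a bounded left inverse. By (\ref{mom}), a difference quotient of $y$ over $[t-\eps,t]$ therefore estimates $\langle x(\cdot,t),f\rangle$ with mean square error $\lesssim\eps\|f\|^2$. For $t<\eps$, the initial value has the same accuracy. In particular, the last term of (\ref{split}) is $O(\eps)$, uniformly in $t$.

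For $t$ in a compact interval, the variables $x(\cdot,t)$ form a compact subset of $L^2(\Omega;\cH)$. They are thus uniformly approximated by finitely many coordinates. So the error tends to zero uniformly on that interval, and for $\lambda>0$ so does $\Psi(t,L_\eps)$. Large $t$ are covered by Theorem \ref{main}. This proves the first two statements. The third follows by integration, since for each $\delta>0$ we have $\Psi(t,L_\eps)-v\mathbf 1_{\{t>t_\eps\}}\to0$ uniformly on $\{|t/t_\eps-1|\ge\delta\}$.
\end{proof}

The collapse of the filter does not require the interaction to be linear. Consider
\begin{equation}\label{xn}
dx(u,t)=\Big(Ax(u,t)+B\bar x_t+\sum_ib_i(x(u,t))\Gamma_i(\mu_t)\Big)dt+W(x(u,t),dt),\qquad x(u,0)=u,
\end{equation}
where $\Gamma=(\Gamma_i)$ takes values in $\ell^2$ and is Lipschitz for the quadratic Wasserstein distance. The coefficients are Lipschitz, so the equation is well posed \cite{D23}. The added drift ranges over the reproducing kernel Hilbert space of $Q$. By (A3), this covers every pair interaction $\int\phi(x-\tilde x)\mu_t(d\tilde x)$ with a smooth, compactly supported, divergence-free kernel $\phi$.

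\begin{theorem}\label{nonlin}
Let (A1)--(A3) hold, and suppose that (\ref{x}) has $\lambda>0$. There are $c_0,c,K>0$ with the following property. If $\sup_\mu|\Gamma(\mu)|_{\ell^2}\le c_0$, then the optimal filter $z$ of the system (\ref{xn}), (\ref{y}) satisfies
\[
\E\|z(\cdot,t)-\bar z_t\|\lesssim e^{-ct}\qquad\text{for all }\eps\in(0,1]\text{ and }t\ge K\log\tfrac1\eps,
\]
while $\inf_t\E\|x(\cdot,t)-\bar x_t\|^2>0$.
\end{theorem}

\begin{proof}
Let $\E_0$ refer to the system (\ref{x}), (\ref{y}). By Girsanov's theorem, the system (\ref{xn}), (\ref{y}) on $[0,t]$ is obtained from it by a density whose second moment is at most $e^{c_0^2t}$.

Let $f$ be the unit vector of $\cH$ in the direction of $z(\cdot,t)-\bar z_t$, or zero if this vector vanishes. It is a Borel function of $y_{[0,t]}$, and $\E\|z(\cdot,t)-\bar z_t\|=\E\langle f,\xi_t\rangle$. In the system (\ref{x}), (\ref{y}), use the same Borel function and put
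\[
Y=\big(y_{[0,t]},\operatorname{sign}\langle f,\xi_t\rangle\big).
\]
By (\ref{cap}), $I(\xi_t;Y)\lesssim(1+t)e^{2t/K}$. We may assume that $t$ is large. Apply Lemma \ref{lower} with $\Lambda=e^{t/K}$, and then Lemma \ref{two}(a). If $K$ is large enough, the error of $\E_0[\xi_t\mid Y]$ is at least $v$ minus an exponentially small term. With (\ref{weak}), this gives $\E_0\|\E_0[\xi_t\mid Y]\|^2\lesssim e^{-c_3t}$, where $c_3>0$ does not depend on $\Gamma$.

Both $f$ and the sign are functions of $Y$, so $\E_0|\langle f,\xi_t\rangle|\lesssim e^{-c_3t/2}$. Since $\E_0\|\xi_t\|^3\lesssim1$, the Cauchy--Schwarz inequality gives $\E_0\langle f,\xi_t\rangle^2\lesssim e^{-c_3t/4}$. Hence
\[
\E\langle f,\xi_t\rangle\lesssim e^{c_0^2t/2-c_3t/8},
\]
which proves the first claim when $c_0^2<c_3/4$.

For the second claim, let $Z_t=x(u,t)-x(\tilde u,t)$ with $u\ne\tilde u$. Lemma \ref{two}(a) and the same change of measure on $[r,r+T_0]$ give
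\[
\E\big[\cV(Z_{r+T_0})^{1/2}\mid\cF_r\big]\le e^{c_0^2T_0/2}\big(\tfrac12\cV(Z_r)+K_0\big)^{1/2}.
\]
Over shorter intervals, the corresponding expectation is $\lesssim\cV(Z_r)^{1/2}$. If $e^{c_0^2T_0}<2$, iteration shows that $\sup_t\E|Z_t|^{-p/2}<\infty$. By Jensen's inequality, $\inf_t\E|Z_t|^2>0$. Integrating over $u$ and $\tilde u$ completes the proof.
\end{proof}

\begin{example}
Let $A=-\alpha I_n$ with $\alpha>0$, and let $q(k)$ be a positive multiple of $(1+|k|^2)^{-\nu-n/2}\Pi(k)$. Then $X$ is an isotropic Ornstein--Uhlenbeck flow, of the type studied in \cite{vBD}. The number $\theta'a_0(\theta)\theta$ is the same for all unit vectors $\theta$, and averaging over the sphere gives $\Tr a_0(\theta)=(n+2)\,\theta'a_0(\theta)\theta$. We can take $F(h)=\log|h|$, and
\[
\sigma^2=\theta'a_0(\theta)\theta,\qquad\lambda=-\alpha+\tfrac12\Tr a_0(\theta)-\sigma^2=\frac{n\sigma^2}2-\alpha .
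\]
For $2\alpha\ge n\sigma^2$, the particles gather and $\mathcal E(t,\eps)\to0$. For $2\alpha<n\sigma^2$, the optimal filter loses them at the time
\[
t_\eps=\frac{4\nu}{n(n\sigma^2-2\alpha)}\log\frac1\eps .
\]
\end{example}

\begin{example}
Let $\lambda>0$, and replace (\ref{y}) by $M$ sensors
\[
dy_i=\big(Cx(u_i,t)+D\bar x_t\big)dt+dV_i(t),\qquad u_1,\dots,u_M\in U,
\]
with independent standard Brownian motions $V_i$ in $\R^m$. As in (\ref{cap}), the information up to time $t$ is $\lesssim Mt$. By Theorem \ref{rd}, the mean square error of any estimate of $\xi_t$ is at least $\Psi(t,\frac\nu n\log M)-o(1)$, wherever the sensors are placed. To keep the error at time $t$ below a fixed number smaller than $v$, one therefore needs $M\ge\exp(n\lambda t/\nu-O(\sqrt t))$.
\end{example}

\begin{thebibliography}{99}

\bibitem{D03} Dorogovtsev, A.A.: Stochastic flows with interaction and measure-valued processes. Int. J. Math. Math. Sci. \textbf{2003}, 3963--3977 (2003)

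\bibitem{D23} Dorogovtsev, A.A.: Measure-valued Processes and Stochastic Flows. De Gruyter (2023)

\bibitem{DHHL} Dorogovtsev, A.A., Han, Y., Hlyniana, K., Li, Y.: Optimal filtering for interacting particle systems. arXiv:2409.00126 (2024)

\bibitem{KB} Kalman, R.E., Bucy, R.S.: New results in linear filtering and prediction theory. J. Basic Eng. \textbf{83}, 95--108 (1961)

\bibitem{vH} van Handel, R.: When do nonlinear filters achieve maximal accuracy? SIAM J. Control Optim. \textbf{48}, 3151--3168 (2009)

\bibitem{SS} Sanz-Alonso, D., Stuart, A.M.: Long-time asymptotics of the filtering distribution for partially observed chaotic dynamical systems. SIAM/ASA J. Uncertain. Quantif. \textbf{3}, 1200--1220 (2015)

\bibitem{NE} Nair, G.N., Evans, R.J.: Stabilizability of stochastic linear systems with finite feedback data rates. SIAM J. Control Optim. \textbf{43}, 413--436 (2004)

\bibitem{CMT} Chen, N., Majda, A.J., Tong, X.T.: Information barriers for noisy Lagrangian tracers in filtering random incompressible flows. Nonlinearity \textbf{27}, 2133--2163 (2014)

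\bibitem{RvH} Rebeschini, P., van Handel, R.: Phase transitions in nonlinear filtering. Electron. J. Probab. \textbf{20} (2015)

\bibitem{MN} McCulloch, E., Nahum, A.: Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144 (2026)

\bibitem{RXZ} Reeves, G., Xu, J., Zadik, I.: The all-or-nothing phenomenon in sparse linear regression. In: Conference on Learning Theory (2019)

\bibitem{LR} Le Jan, Y., Raimond, O.: Flows, coalescence and noise. Ann. Probab. \textbf{32}, 1247--1315 (2004)

\bibitem{KT} Kolmogorov, A.N., Tikhomirov, V.M.: $\eps$-entropy and $\eps$-capacity of sets in function spaces. Uspekhi Mat. Nauk \textbf{14}(2), 3--86 (1959)

\bibitem{YB} Yang, Y., Barron, A.: Information-theoretic determination of minimax rates of convergence. Ann. Statist. \textbf{27}, 1564--1599 (1999)

\bibitem{Kh} Khasminskii, R.: Stochastic Stability of Differential Equations, 2nd edn. Springer (2012)

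\bibitem{BS} Baxendale, P.H., Stroock, D.W.: Large deviations and stochastic flows of diffeomorphisms. Probab. Theory Related Fields \textbf{80}, 169--215 (1988)

\bibitem{Bax} Baxendale, P.H.: Invariant measures for nonlinear stochastic differential equations. In: Lyapunov Exponents. Lecture Notes in Math. 1486, 123--140. Springer (1991)

\bibitem{Ku} Kunita, H.: Stochastic Flows and Stochastic Differential Equations. Cambridge University Press (1990)

\bibitem{HM} Hairer, M., Mattingly, J.C.: Yet another look at Harris' ergodic theorem for Markov chains. In: Progr. Probab. 63, 109--117. Birkh\"auser (2011)

\bibitem{Pi} Pinchover, Y.: Large time behavior of the heat kernel. J. Funct. Anal. \textbf{206}, 191--209 (2004)

\bibitem{vBD} van Bargen, H., Dimitroff, G.: Isotropic Ornstein--Uhlenbeck flows. Stochastic Process. Appl. \textbf{119}, 2166--2197 (2009)

\end{thebibliography}
\end{document}
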